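# Monotonicity for unordered treatments: When IV estimands are causal and what this requires of choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinesen et al. (2022) show that the assumptions of Kirkeboen et al. (2016) for IV with unordered treatments can be tested, and reject them in two countries. We determine which assumptions are needed. Consider $J+1$ treatments, $J$ instruments and any restriction on choice behavior. We show that IV never reverses a ranking on which all individuals agree if and only if, for every split of the treatments into two clusters, some combination of the instruments moves people in one direction across the split and in no other way. Every IV coefficient is then a positively weighted average of sums of local average treatment effects along chains of treatments, and its bias is at most $J$ times the heterogeneity in effects. For a class of choice models that includes those of both studies, we prove two further results. If the condition fails, arbitrarily little heterogeneity can produce arbitrarily large bias. And the condition holds if and only if individuals respond to the instruments through common indices, as in an additive random utility model, possibly arranged in nests. We also characterize when any estimand, with any number of instruments, can avoid these failures.

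## 1 Introduction

With a binary treatment and a binary instrument, one condition on choice behavior settles how instrumental variables (IV) estimands should be read. Under monotonicity, IV is an average of causal effects. Without it, IV can be negative when every individual gains (Imbens and Angrist, 1994). Monotonicity also has a behavioral meaning, since it is equivalent to a latent index model (Vytlacil, 2002). This paper provides counterparts of these results for any number of unordered treatments.

We start from Heinesen et al. (2022), who study the irrelevance and next-best assumptions that Kirkeboen et al. (2016) use to identify payoffs to fields of study. With three fields, they write the bias from violations as a sum of terms, each a weight times a difference in payoffs between groups. They also reject the assumptions in both Norway and Denmark. Some of their weights are below one, while others have no upper bound. This raises the question of which departures from the assumptions leave IV interpretable, and which do not.

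The known necessary and sufficient conditions concern a more demanding property. Bhuller and Sigstad (2024) characterize when each coefficient puts non-negative weight on its own treatment contrast and no weight on any other. In a just-identified design, each instrument may then affect only one treatment choice, which is the kind of restriction the data reject.¹

In Section 2, we set out a much weaker requirement. If everyone earns more in each field of one cluster than in each remaining field, IV should not report the opposite. We also introduce *split monotonicity*: for every way of splitting the fields in two, some combination of the instruments is a valid instrument for crossing that split.²

In Section 3, we prove the two main results. The first is that split monotonicity is necessary and sufficient for the weak requirement, in any choice model. It also delivers a good deal more. Each IV coefficient is a positively weighted average of chained local average treatment effects (LATEs), and its bias is at most $J$ times the heterogeneity in payoffs.³ The second result concerns models that can be built from switches between pairs of fields. In these models, bounded bias is equivalent to split monotonicity, and both are equivalent to a nested index structure of choice. Random utility structure is thus a consequence of asking IV to be interpretable.⁴

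In Section 4, we allow any number of instruments and any function of the observed distribution. Either some estimand is a chained LATE for every pair of fields, or two populations with opposite unanimous rankings generate identical data.

In Section 5, we return to irrelevance and next-best. When each field has compliers who respond to its instrument alone, irrelevance is necessary. Next-best is not, and can be replaced by the condition that fallback choices form no cycle.

> ¹ See also Behaghel et al. (2013). Heckman and Pinto (2018), Navjeevan et al. (2023) and Goff (2024) study point identification of average outcomes and effects for groups of response types. The field-specific contrasts of Section 4 are of the kind used in that work. Kaji (2026) shows that effects on a given margin can be unidentified even under strong versions of monotonicity. Our weak requirement is in the spirit of the weakly causal estimands of Blandhol et al. (2022).
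>
> ² For one given clustering, Nibbering et al. (2026) give sufficient conditions under which IV with pooled instruments averages payoffs across clusters. We use all splits at once, let the instrument combination vary with the split, and draw conclusions about the unclustered coefficients.
>
> ³ Chains of effects appear in the mover designs of Hull (2018). Bengtsson and Engström (2026) interpret multi-treatment IV as the total effect of a cascade of vacancies. Their identity needs no monotonicity, and it does not imply positive weights or bounded bias. Bounds that are uniform over weights are classical for least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990).
>
> ⁴ The proof adapts ideas from matroid theory, on weak maps of binary matroids (Lucas, 1975) and uniqueness of their representations (Brylawski and Lucas, 1976). When each individual responds to a single instrument, the nests correspond to the binary trees that Hoffman et al. (2019) associate with edge colorings without rainbow cycles. We give a direct proof.

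## 2 IV with many unordered treatments

### 2.1 Model and assumptions

Individuals choose one field $d$ from $\mathcal D=\{0,\dots,J\}$, and $d_j$ indicates $d=j$. The instrument $Z$ takes each of the values $0,\dots,K$ with positive probability. An individual has potential outcomes $\mathbf y=(y^0,\dots,y^J)$, with finite means, and a type $s$.

A type is a list of choice probabilities $p_s(j\mid z)$. In the leading case these are zero or one. The type is then a principal stratum, which we call deterministic and write as $(d^0,\dots,d^K)$. Fractional values allow for noise in choices that is unrelated to outcomes.

A *choice model* is a finite set $M$ of types. Any restriction on which principal strata may exist is a choice model. We include in $M$ the always takers of each field, who do not affect IV.

**Assumption 1.** *IV Assumptions*

(a) **Exclusion:** $y=y^d$.

(b) **Independence:** $(s,\mathbf y)\perp Z$, and $P(d=j\mid s,\mathbf y,Z=z)=p_s(j\mid z)$.

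(c) **Choice model:** $s\in M$.

A *population* is any distribution that satisfies Assumption 1. Let $\pi_s$ be the share of type $s$, and let $m_s=E[\mathbf y\mid s]$. Then

$$P(d=j\mid Z=z)=\sum_s\pi_sp_s(j\mid z),\qquad E[yd_j\mid Z=z]=\sum_s\pi_sp_s(j\mid z)\,m_{sj}.\tag{1}$$

A *contrast* is a vector $\lambda\in\mathbb R^{K+1}$ whose entries sum to zero. The response of type $s$ to it is the vector $x_s(\lambda)\in\mathbb R^{J+1}$ with entries

$$x_{sj}(\lambda)=\sum_z\lambda_z\,p_s(j\mid z).$$

We write $e_j$ for a unit vector and $1_S$ for the indicator vector of a set $S$. A deterministic type responds to $\lambda=e_k-e_0$ with $e_{d^k}-e_{d^0}$.

Except in Section 4, we take $K=J$. The IV estimand $\beta$ comes from regressing $y$ on a constant and $d_1,\dots,d_J$, with the indicators of $Z$ as instruments. We set $\beta_0=0$. By (1), the moment conditions are

$$\sum_s\pi_s\,x_s(\lambda)\cdot(m_s-\beta)=0\quad\text{for every contrast }\lambda.\tag{2}$$

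The *rank condition* is that $\sum_s\pi_sx_s(\lambda)\ne0$ for every $\lambda\neq0$. A model is *relevant* if some shares satisfy it. The first-stage determinant is then a non-zero polynomial in the shares, so the rank condition holds on a dense set of strictly positive shares. Statements about $\beta$ refer to populations that satisfy the rank condition.

### 2.2 Three properties of an estimand

A *split* is a non-empty proper subset $S$ of the fields. A vector $u\in\mathbb R^{J+1}$ *favors* $S$ if $u_j>u_l$ for all $j\in S$ and $l\notin S$.

**No reversal.** IV *reverses a unanimous ranking* if, for some split $S$, every individual's $\mathbf y$ favors $S$ while $\beta$ favors its complement. With two fields this is the usual sign reversal. With three, it means that a field that is best for everyone is ranked last, or a field that is worst for everyone is ranked first.

**Chained LATE.** A *chain* from $l$ to $j$ is a sequence of distinct fields $l=j_0,\dots,j_n=j$ together with types $s_1,\dots,s_n$. Each $s_i$ has a positive share, and its probabilities of choosing $j_{i-1}$ and $j_i$ both vary with the instrument. The payoff of the chain is

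$$\sum_{i=1}^nE[\,y^{j_i}-y^{j_{i-1}}\mid s_i\,].$$

This is the total gain when one person moves along each link, so that field $j$ gains a student, field $l$ loses one, and all other enrollments are unchanged. A *chained LATE* is a convex combination of such payoffs, with weights that depend on the shares but not on outcomes. Kirkeboen et al. (2016) and Bhuller and Sigstad (2024) obtain chains with one link.

**Bounded bias.** A population is *$H$-close* to a vector $\tau$ if

$$|m_{sj}-m_{sl}-(\tau_j-\tau_l)|\le H$$

for all $j,l$ and all types with positive shares. For example, suppose that no average payoff differs by more than $H$ between types. Then $\tau$ can be $E[\mathbf y]$, or the mean of $\mathbf y$ for any complier group. An estimand $\beta$ has *bounded bias* if there is a constant $C$ such that

$$|\beta_j-\beta_l-(\tau_j-\tau_l)|\le CH\tag{3}$$

for all $j,l$ whenever the population is $H$-close to $\tau$.

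A chain has at most $J$ links, and the differences in $\tau$ along it telescope. A chained LATE therefore satisfies (3) with $C=J$.

### 2.3 Split monotonicity

A vector $x$ *flows into* $S$ if its entries sum to zero, are non-negative on $S$, and are non-positive elsewhere. A contrast $\lambda$ is *valid for* $S$ if $x_s(\lambda)$ flows into $S$ for every $s\in M$ and is non-zero for some $s$.

**Assumption 2.** *Split Monotonicity*

Every split has a valid contrast.

A valid contrast moves no one out of $S$, and no one between two fields on the same side of the split. It therefore satisfies both monotonicity and exclusion at the cluster level. When $J=K=1$ and types are deterministic, Assumption 2 is the monotonicity condition of Imbens and Angrist (1994).

## 3 Interpretation of IV estimands

### 3.1 Arbitrary choice models

**Proposition 1.** *Suppose Assumption 1 holds, $K=J$, and $M$ is relevant.*

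*(a) If Assumption 2 holds, IV never reverses a unanimous ranking. For all $l\ne j$, $\beta_j-\beta_l$ is a chained LATE from $l$ to $j$, and (3) holds with $C=J$.*

*(b) If Assumption 2 fails, then for any strictly positive shares that satisfy the rank condition, there are potential outcomes for which IV reverses a unanimous ranking.*

*Proof.* See Appendix A. ∎

Ruling out the most extreme failure of IV is thus enough to give every coefficient a causal interpretation. The researcher does not need to find the valid contrasts or to cluster any fields, because ordinary IV combines the contrasts automatically. The bias bound holds however weak the first stage is.

The constant $J$ cannot be improved. If instrument $k$ moves people only from field $k-1$ to field $k$, then $\beta_J$ is a sum of $J$ LATEs, and each can be off by $H$ in the same direction.

### 3.2 What split monotonicity requires of choices

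A *two-field type* chooses only between two fields, with probabilities that vary with the instrument. Let $E\subset M$ be the set of these types. The model is *closed* if every $r\in M$ satisfies

$$p_r(\cdot\mid z)-p_r(\cdot\mid0)=\sum_{s\in E}n_{rs}\,[\,p_s(\cdot\mid z)-p_s(\cdot\mid0)\,]\quad\text{for all }z\tag{4}$$

for some numbers $n_{rs}\ge0$. In words, the switches that make up an allowed response are also allowed one at a time.

To see that this covers the usual models, take a deterministic type and a field $b\neq d^0$ that it sometimes chooses. Consider the type that chooses $b$ at the same instrument values and $d^0$ at all others. The responses of these types add up to the original response. They inherit monotonicity, irrelevance and next-best. All four models in Heinesen et al. (2022) are therefore closed, for any $J$. So is any model that lists, for each instrument, the moves it may cause.

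A *nesting* is a family of non-empty sets of fields, called nests, that includes $\mathcal D$ and all single fields, and in which any two sets are disjoint or one contains the other. The *children* of a nest are its maximal proper subnests.

**Assumption 3.** *Nested Indices*

There is a nesting, and an index $v_A(z)$ for each nest $A\ne\mathcal D$, with the following property. Take any two-field type $s$, with fields $a$ and $b$. Let $A\ni a$ and $B\ni b$ be children of the smallest nest that contains both fields. Then

$$p_s(b\mid z)=\text{constant}_s+c_s\,[\,v_B(z)-v_A(z)\,]\quad\text{for some }c_s>0.$$

If there are no nests other than $\mathcal D$ and the single fields, each field has one index that is common to all individuals. A switch between two fields is then driven by the difference in their indices. This is how marginal individuals respond in an additive random utility model. With more nests, the same holds among the children of each nest.

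**Proposition 2.** *Suppose Assumption 1 holds, $K=J$, and $M$ is relevant and closed. The following are equivalent.*

*(a) IV never reverses a unanimous ranking.*

*(b) Every $\beta_j-\beta_l$ is a chained LATE in every population.*

*(c) IV has bounded bias.*

*(d) Split monotonicity holds.*

*(e) Choices have nested indices.*

*If these fail, there is a split $S$ with the following property. For any $\kappa,H>0$, there is a population in which $\beta=0$ although every individual's payoffs are within $H$ of those given by $\kappa1_S$.*

*Proof.* See Appendix B. ∎

The smallest constant in (3) is therefore either at most $J$ or infinite. The step from (d) to (e) starts from restrictions on signs alone and ends with exact linear relations between the responses of different types. In particular, all two-field types on the same margin must respond to the instruments in the same proportions.

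Nested indices allow irrelevance and next-best to fail together. With three fields, consider the types $(0,1,0)$, $(1,1,2)$ and $(0,2,2)$, with shares $\pi_1,\pi_2,\pi_3$. The second is a next-best defier and the third an irrelevance defier. Assumption 3 holds with $v_{\{0\}}=0$, $v_{\{1\}}=1[z=1]$ and $v_{\{2\}}=1[z\ge1]$. Solving (2) gives

$$\beta_1=(1-\omega)\,E[y^1-y^0\mid(0,1,0)]+\omega\,\Big(E[y^2-y^0\mid(0,2,2)]+E[y^1-y^2\mid(1,1,2)]\Big),$$

where $\omega=\pi_2\pi_3/(\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3)$.

Closedness cannot be dropped from Proposition 2. Suppose the only responsive types are $(0,1,2)$ and $(1,2,0)$, with shares $\pi_1$ and $\pi_2$. No split has a valid contrast. Yet the first-stage determinant is $\pi_1^2-\pi_1\pi_2+\pi_2^2\ge(\pi_1+\pi_2)^2/4$, so the bias is bounded.

## 4 Other estimands and additional instruments

When IV fails, another use of the data might succeed. We now allow any $K$ and any function of the distribution of $(y,d,Z)$.

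*Field-specific contrasts* consist of one contrast $\lambda^j$ for each field $j$. The response of type $s$ is the vector $x_s$ with entries $x_{sj}=\sum_z\lambda^j_zp_s(j\mid z)$. As before, they are valid for $S$ if every $x_s$ flows into $S$ and some $x_s$ is non-zero. An ordinary contrast is the special case in which all $\lambda^j$ are equal.

**Proposition 3.** *Suppose Assumption 1 holds, and consider populations in which every type in $M$ has a positive share.*

*(a) Suppose every split has valid field-specific contrasts. Then for all $l\ne j$, some function of the distribution of $(y,d,Z)$ is a chained LATE from $l$ to $j$ in every such population. Its bias is at most $JH$.*

*(b) Suppose a split $S$ has none. Then for any positive shares, there are two populations with the same distribution of $(y,d,Z)$ such that everyone's outcomes favor $S$ in one and favor its complement in the other.*

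*(c) Suppose in addition that $M$ is closed. Then for any $\kappa,H>0$, there are two populations with the same distribution of $(y,d,Z)$ in which every individual's payoffs are within $H$ of those given by $\kappa1_S$ and $-\kappa1_S$, respectively. Hence no estimand has bounded bias.*

*Proof.* See Appendix C. ∎

In parts (b) and (c), the data are also identical to those from a population in which field of study has no effect on anyone.

The estimand in part (a) is a non-negative combination of Wald ratios for nested splits. It need not be two-stage least squares. To see this, let $J=2$, and let $Z$ take four equally likely values. Give the types $(0,1,0,0)$ and $(0,0,1,0)$ a share $\pi$ each, with payoffs $\Delta$ and $\Delta'$ to field 1. Give $(0,0,2,0)$ and $(0,0,0,2)$ a share $\epsilon$ each, and suppose $y^2=y^0$ for everyone. Every split has a valid contrast. But overidentified two-stage least squares gives $\beta_2=\pi(\Delta'-\Delta)/(2\epsilon)$, which is unbounded as $\epsilon\to0$.

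## 5 Irrelevance and next-best revisited

In this section types are deterministic and $K=J$.

### 5.1 Three fields

The monotonicity assumption of Heinesen et al. (2022) says that anyone who ever chooses field $k$ does so when $Z=k$. With three fields it allows ten types: three always takers, the type $(0,1,2)$, and the six types in Table 1.

**Table 1.** Pairs of types that decline the same field

| Field declined | First type | Second type |
|---|---|---|
| 0 | $(2,1,2)$, next-best defier of instrument 1 | $(1,1,2)$, next-best defier of instrument 2 |
| 1 | $(0,0,2)$, complier of instrument 2 alone | $(0,2,2)$, irrelevance defier of instrument 1 |
| 2 | $(0,1,0)$, complier of instrument 1 alone | $(0,1,1)$, irrelevance defier of instrument 2 |

**Corollary 1.** *A relevant model made up of some of these ten types satisfies split monotonicity if and only if it contains at most one type from each row of Table 1.*

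*Proof.* See Appendix D. ∎

It follows that the unordered monotonicity of Heckman and Pinto (2018) is neither necessary nor sufficient. The model of Kirkeboen et al. (2016) violates it but satisfies Assumption 2. The reverse is true when the responsive types are $(0,1,2)$, $(0,1,0)$, $(2,1,2)$ and $(1,1,2)$.

### 5.2 Any number of fields

The *complier of instrument $k$ alone* chooses $k$ when $Z=k$ and field 0 otherwise. Such types are natural in admissions data, where an applicant is at the cutoff for one field only. The *fallback graph* has an arrow $a\to k$ if some type has $d^0=a$ and $d^k=k\ne a$.

**Corollary 2.** *Suppose $M$ contains the complier of instrument $k$ alone for every $k\geq1$.*

*(a) Split monotonicity holds if and only if (i) $d^k\in\{d^0,k\}$ for every type and every $k\ge1$, and (ii) the fallback graph has no directed cycle.*

*(b) Suppose also that $M$ is closed, and that every two-field type either has $d^0=0$ or switches only at one value $Z=k$, and then into field $k$. If (i) or (ii) fails, no estimand has bounded bias.*

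*Proof.* See Appendix D. ∎

Condition (i) is monotonicity together with irrelevance. Bai et al. (2026) give its sharp testable implications. Condition (ii) is much weaker than next-best. It holds, for example, if rejected applicants always end up in less selective fields, whatever they stated as their next-best.

Under (i), the first-stage coefficient

$$\alpha_a^k=P(d=a\mid Z=k)-P(d=a\mid Z=0)$$

equals $-P(d^0=a,\,d^k=k)$ for $a\ne k$. Condition (ii) can then be verified in the data. It says that the fields can be ordered so that the first-stage matrix is triangular.

The two kinds of violation found by Heinesen et al. (2022) thus have different consequences. Positive off-diagonal coefficients, which are common in Denmark, contradict (i). Negative ones, which dominate in Norway, are compatible with a causal interpretation if irrelevance holds and they form no cycle.

### 5.3 The size of the bias

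Under (i), the worst-case bias at given shares can be computed exactly, whether or not there are cycles. Let $q_{ka}=-\alpha^k_a/\alpha^k_k$ be the fraction of those drawn into field $k$ who come from field $a$. Define

$$\ell_0=0,\qquad\ell_k=1+\sum_{a\ne k}q_{ka}\,\ell_a.\tag{5}$$

Then $\ell_k$ is the expected length of the cascade of vacancies studied by Bengtsson and Engström (2026).

**Corollary 3.** *Suppose all types satisfy (i), and fix $H>0$ and shares that satisfy the rank condition. Consider all populations with these shares and all $\tau$ to which they are $H$-close. The supremum of $|\beta_k-(\tau_k-\tau_0)|$ is $\ell_kH$. No function of the distribution of $(y,d,Z)$ has a smaller worst-case error.*

*Proof.* See Appendix D. ∎

For example, take three fields, a share $c$ of compliers for each instrument, and a share $n$ of next-best defiers of instrument 2. Then $\ell_2=1+n/(c+n)$, which is below 2. Adding a share $n$ of next-best defiers of instrument 1 creates a cycle and gives $\ell_2=1+n/c$, which has no upper bound.

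## 6 Conclusion

We characterized the choice models under which just-identified IV with unordered treatments respects unanimous rankings. In these models IV is a chained LATE, and its bias is bounded by a known multiple of the heterogeneity in payoffs. Among closed models they are the only ones with bounded bias, and they are exactly the models with nested indices. We also characterized when some other estimand can do what IV cannot.

A chained LATE combines the payoffs of different groups on different margins, so it need not be the effect of one field against another for any single group. Our results concern population quantities with a discrete instrument, and we have not taken them to data. Testing for cycles in an estimated first stage, and estimating the factors in (5), would show how much the rejections in Norway and Denmark matter.

# Appendix

## A Proof of the Causal Interpretation

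Let $\mathcal L$ be the linear space of response profiles $x=(x_s)_{s\in M}$. For Propositions 1 and 2 these are generated by ordinary contrasts, and for Proposition 3 by field-specific contrasts. In both cases, $x_{sj}\neq0$ implies that $p_s(j\mid z)$ varies with $z$. A profile is *valid for* $S$ if it is non-zero and all its components flow into $S$.

### A.1 Two Lemmas

The first lemma is a standard theorem of the alternative.

**Lemma 1.** *If no profile in $\mathcal L$ is valid for $S$, there are vectors $u_s$, each favoring $S$, with $\sum_sx_s\cdot u_s=0$ for all $x\in\mathcal L$.*

*Proof.* The profiles $u$ whose components all favor $S$ form an open convex cone. Suppose it does not meet $\mathcal L^\perp$. By separation, some non-zero $x\in\mathcal L$ has $\sum_sx_s\cdot u_s\ge0$ on the closure of the cone.

The closure contains every profile with one component equal to $\pm1_{\mathcal D}$, to $e_j$ with $j\in S$, or to $-e_l$ with $l\notin S$, and all other components zero. Hence every $x_s$ flows into $S$, a contradiction. ∎

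The second lemma turns effects across splits into effects along chains.

**Lemma 2.** *Fix the shares. For each split $S$, let $x^S\in\mathcal L$ be valid for $S$, and suppose $\bar x^S=\sum_s\pi_sx^S_s$ satisfies $\bar x^S\cdot1_S=1$. Let $R^S=\sum_s\pi_sx_s^S\cdot m_s$. For any $l\ne j$ there are numbers $\mu_S\ge0$, depending only on the vectors $\bar x^S$, such that*

$$\sum_S\mu_S\,\bar x^S=e_j-e_l$$

*and $\sum_S\mu_SR^S$ is a chained LATE from $l$ to $j$.*

*Proof.* Let $V$ be the space of vectors in $\mathbb R^{J+1}$ whose entries sum to zero. Put $\bar x^\emptyset=\bar x^{\mathcal D}=0$, and define a continuous map $\varphi:V\to V$ by

$$\varphi(\theta)=\int_{-\infty}^\infty\bar x^{\{i:\,\theta_i>t\}}\,dt.$$

Let $\gamma_1,\dots,\gamma_n$ be the gaps between successive distinct values of $\theta$, and let $S_i$ be the set of fields above the $i$th gap. Then $\varphi(\theta)=\sum_i\gamma_i\bar x^{S_i}$.

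The vector $\bar x^{S_i}$ moves one unit of mass from outside $S_i$ into $S_i$, so $\theta\cdot\bar x^{S_i}\ge\gamma_i$. Therefore

$$\theta\cdot\varphi(\theta)\ge\sum_i\gamma_i^2\ge(\max\theta-\min\theta)^2/J.$$

It follows that $\theta\cdot[\varphi(\theta)-(e_j-e_l)]>0$ on a large enough sphere in $V$. By Brouwer's theorem, a continuous vector field that points outward on a sphere has a zero inside it. So $\varphi(\theta)=e_j-e_l$ for some $\theta$. For this $\theta$, set $\mu_{S_i}=\gamma_i$, and set $\mu_S=0$ for all other splits.

Each $x_s^{S_i}$ is a non-negative combination of vectors $e_b-e_a$ with $b\in S_i$, $a\notin S_i$ and $x^{S_i}_{sb}>0>x^{S_i}_{sa}$. Multiply by $\mu_{S_i}\pi_s$ and sum over $i$. This gives numbers $f(a,b,s)\ge0$, which do not depend on outcomes, such that

$$\sum f(a,b,s)(e_b-e_a)=e_j-e_l,\qquad\sum f(a,b,s)(m_{sb}-m_{sa})=\sum_S\mu_SR^S.$$

Thus $f$ is a unit flow from $l$ to $j$ on arcs labeled by types. It has no directed cycle, because $f(a,b,s)>0$ implies $\theta_b>\theta_a$. An acyclic unit flow is a convex combination of simple paths from its source to its sink. Each path is a chain, and the second equation gives the result. ∎

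### A.2 Proof of Proposition 1

(a) Choose a valid contrast for each split. By the rank condition, $\bar x^S\neq0$. Since $\bar x^S$ flows into $S$, we can rescale so that $\bar x^S\cdot1_S=1$. Equation (2) gives $\bar x^S\cdot\beta=R^S$.

If everyone's outcomes favor $S$, then $R^S>0$. If $\beta$ favors the complement, then $\bar x^S\cdot\beta<0$. So there is no reversal.

With the weights of Lemma 2,

$$\beta_j-\beta_l=\sum_S\mu_S\,\bar x^S\cdot\beta=\sum_S\mu_SR^S,$$

which is a chained LATE. The bias bound follows as in Section 2.2.

(b) Let $S$ have no valid contrast, and take $u$ from Lemma 1. Give everyone of type $s$ the outcomes $\mathbf y=u_s/\pi_s-\eta1_S$. These favor $S$ when $\eta>0$ is small. The vector $-\eta1_S$ solves (2), so it equals $\beta$ up to an additive constant. It favors the complement of $S$. ∎

## B Proof of the Equivalence with Nested Indices

Proposition 1 shows that (a) and (d) are equivalent and that (d) implies (b). Section 2.2 shows that (b) implies (c). We prove that (c) implies (d), that (e) implies (d), and that (d) implies (e).

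For $s\in E$, call its two fields $a_s$ and $b_s$. By (4), every profile in $\mathcal L$ satisfies $x_r=\sum_{s\in E}n_{rs}x_s$. A profile is therefore valid for $S$ if and only if its restriction to $E$ is.

### B.1 Bounded Bias Implies Split Monotonicity

**Lemma 3.** *Suppose $M$ is closed and no profile in $\mathcal L$ is valid for $S$. For any $\kappa,H>0$, there are positive shares and vectors $\delta_s$ such that*

$$\sum_s\pi_s\,x_s\cdot\delta_s=0\quad\text{for all }x\in\mathcal L,$$

*and any two entries of $\delta_s-\kappa1_S$ differ by at most $H$. If $K=J$ and $M$ is relevant, the shares can be chosen to satisfy the rank condition.*

*Proof.* Apply Lemma 1 to the restriction of $\mathcal L$ to $E$. This gives vectors $u_s$, $s\in E$. For $r\notin E$ put $u_r=\epsilon1_S$. For $s\in E$, subtract $\epsilon\sum_{r\notin E}n_{rs}1_S$ from $u_s$. The resulting profile is orthogonal to $\mathcal L$, and all its components favor $S$ if $\epsilon>0$ is small.

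Choose unnormalized shares as follows.

- For $r\notin E$, let $\pi_r=\epsilon/\kappa$.
- For $s\in E$ with one field on each side of the split, let $\pi_s=|u_{sb_s}-u_{sa_s}|/\kappa$, which is positive.
- For the other $s\in E$, take any $\pi_s>2|u_{sb_s}-u_{sa_s}|/H$.

Put $\delta_s=u_s/\pi_s$. The required bound holds with $H/2$ in place of $H$, for all entries if $s\notin E$, and for the entries $a_s,b_s$ if $s\in E$. It still holds with $H$ after a small change in the shares, with $\delta_s=u_s/\pi_s$ recomputed. We use such a change to obtain the rank condition.

For $s\in E$, the other entries of $\delta_s$ do not enter $x_s\cdot\delta_s$. Reset them so that $\delta_s-\kappa1_S$ takes the same value there as at $a_s$. Finally, rescale the shares to sum to one, holding $\delta$ fixed. ∎

If (d) fails, give everyone of type $s$ the outcomes $\mathbf y=\delta_s$. Then $\beta=0$ by (2), and the population is $H$-close to $\kappa1_S$. Since $\kappa/H$ is arbitrary, (c) fails. This also proves the last statement of Proposition 2.

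### B.2 Nested Indices Imply Split Monotonicity

Identify a contrast with $(\lambda_1,\dots,\lambda_J)\in\mathbb R^J$, and an index with the vector $(v_A(k)-v_A(0))_{k=1}^J$. For $s\in E$, define

$$g_s=e_{b_s}-e_{a_s},\qquad w_s=\big(p_s(b_s\mid k)-p_s(b_s\mid0)\big)_{k=1}^J\ne0.$$

Then $x_s(\lambda)=(\lambda\cdot w_s)\,g_s$. The vectors $w_s$ span $\mathbb R^J$, because $M$ is relevant and closed. In this notation, Assumption 3 says that $w_s=c_s(v_B-v_A)$.

Suppose Assumption 3 holds. In each nest with more than one field, fix one child, and subtract its index from the indices of the other children. A tree with $J+1$ leaves yields exactly $J$ such differences. Their span contains every $w_s$, so they form a basis.

Given $S$, take a minimal nest that meets both $S$ and its complement. Each of its children lies on one side of the split. Since the differences form a basis, we can choose $\lambda\ne0$ such that

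$$\lambda\cdot(v_B-v_A)=1[B\subset S]-1[A\subset S]$$

for all children $A,B$ of this nest, and $\lambda\cdot(v_B-v_A)=0$ for all pairs of children of any other nest.

Each $x_s(\lambda)$, $s\in E$, is then either zero or equal to $c_s(g_s\cdot1_S)g_s$, which flows into $S$. They are not all zero, because the $w_s$ span $\mathbb R^J$. So $\lambda$ is valid for $S$.

### B.3 Split Monotonicity Implies Nested Indices

View $E$ as the edge set of a directed multigraph on the fields, with $s$ running from $a_s$ to $b_s$. If both ends of $s$ lie on the same side of a split, a contrast that is valid for the split has $\lambda\cdot w_s=0$.

*Step 1: If $\{w_t:t\in T\}$ is a basis of $\mathbb R^J$, then $T$ is a spanning tree.*

The set $T$ has $J$ edges on $J+1$ vertices. If it is not a spanning tree, it is disconnected. Let $S$ be one of its components. A valid contrast for $S$ is orthogonal to every $w_t$, $t\in T$, and so is zero. This is a contradiction.

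*Step 2: Comparing two matrices.*

Fix such a tree $T$. For $s\in E\setminus T$, write

$$w_s=\sum_{t\in T}W_{ts}\,w_t,\qquad g_s=\sum_{t\in T}N_{ts}\,g_t.$$

The entry $N_{ts}$ is $\pm1$ if $t$ lies on the path in $T$ between the ends of $s$, and zero otherwise. Thus $N$ is a network matrix, and every square submatrix of it has determinant $0$, $1$ or $-1$ (Schrijver, 1986, Section 19.3). We record three facts.

(F1) *If $W_{ts}\ne0$, then $N_{ts}$ is its sign.*

Let $S$ be the component of $T\setminus\{t\}$ that contains $b_t$. Then $N_{ts}=g_s\cdot1_S$. A valid contrast for $S$ is orthogonal to $w_{t'}$ for all other $t'\in T$, and it can be scaled so that $\lambda\cdot w_t=1$. Hence $x_s(\lambda)=W_{ts}g_s$. Since this vector flows into $S$, the claim follows.

(F2) *If a square submatrix of $W$ is non-singular, so is the corresponding submatrix of $N$.*

Remove from $T$ the edges that index the rows, and add those that index the columns. The $w$-vectors of the new set form a basis. By Step 1 the new set is a spanning tree, so its $g$-vectors are linearly independent. This is equivalent to non-singularity of the submatrix of $N$.

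(F3) *If the non-zero entries of a square submatrix of $N$ form a single cycle through all its rows and columns, that submatrix is singular.*

Its determinant is a sum of two terms equal to $\pm1$, and it cannot be $\pm2$.

*Step 3: Ordering the types in blocks.*

Form an auxiliary directed graph whose vertices are the elements of $E$. Draw an arc $s\to t$ if $N_{ts}\ne0$, and an arc $t\to s$ if $W_{ts}\ne0$. By (F1), every arc $t\to s$ is accompanied by its reverse. Call an arc $s\to t$ *one-way* if $W_{ts}=0$.

We claim that no directed cycle contains a one-way arc. Otherwise, take a shortest such cycle,

$$t_1\to s_1\to t_2\to\dots\to t_h\to s_h\to t_1,$$

where $s_h\to t_1$ is one-way. Then $h\ge2$. Suppose $N_{t_js_i}\ne0$ for a pair that is not adjacent on the cycle.

- If $j>i$, the arc $s_i\to t_j$ is a shortcut that keeps the one-way arc.
- If $j<i$, then $t_j\to s_j\to\dots\to s_i\to t_j$ is a shorter cycle, and so has no one-way arc. Hence $t_j\to s_i$ is an arc. It is again a shortcut that keeps the one-way arc.

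Both cases contradict minimality. So the submatrix of $N$ with rows $t_1,\dots,t_h$ and columns $s_1,\dots,s_h$ is singular by (F3). The corresponding submatrix of $W$ has non-zero diagonal. It is triangular by (F1), because $W_{t_1s_h}=0$. This contradicts (F2) and proves the claim.

Let $E_1,\dots,E_n$ be the strongly connected components of the auxiliary graph. Number them so that arcs between components run from higher to lower numbers. Let $T_i=T\cap E_i$. The claim gives the following for every $s\in E_i\setminus T$:

- $W_{ts}\ne0$ if and only if $t\in T_i$ and $N_{ts}\ne0$.
- $N_{ts}\ne0$ only if $t\in T_1\cup\dots\cup T_i$.

*Step 4: Within a block, $W$ is a rescaling of $N$.*

Consider the undirected bipartite graph that joins $t$ and $s$ when $W_{ts}\ne0$. Label each edge with $\log(W_{ts}/N_{ts})$, which is well defined by (F1).

Take a chordless cycle. It lies within one block, where $W$ and $N$ have the same non-zero entries. Its submatrix of $N$ is singular by (F3), so its submatrix of $W$ is singular by (F2). Each of the two determinants is a sum of two products, one for each set of alternate edges of the cycle. As both determinants vanish, the labels have the same sum over these two sets.

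A cycle with a chord splits into two shorter cycles, so by induction the alternating sum of labels is zero on every cycle. The labels can therefore be written as $\log\rho_t+\log c_s$ with $\rho_t,c_s>0$. To see this, define these numbers along a spanning forest of the bipartite graph; the cycle condition covers the remaining edges. Hence

$$w_s=c_s\sum_{t\in T_i}N_{ts}\,\rho_tw_t\qquad\text{for }s\in E_i\setminus T.\tag{6}$$

*Step 5: Constructing nests and indices.*

Let $\mathcal P_i$ be the partition of the fields into the components of the forest $T_1\cup\dots\cup T_i$. Then $\mathcal P_0$ consists of the single fields, and $\mathcal P_n=\{\mathcal D\}$. The cells of all these partitions form a nesting.

Take a cell of $\mathcal P_i$ that is not a cell of $\mathcal P_{i-1}$. Its children are the cells of $\mathcal P_{i-1}$ that it contains, and the edges of $T_i$ inside it form a tree on these children. We can therefore choose indices for the children such that

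$$v_B-v_A=\rho_tw_t$$

whenever $t\in T_i$ runs from child $A$ to child $B$. Every nest other than $\mathcal D$ is a child of exactly one nest, so this defines each index once. Assumption 3 holds for $t\in T$ with $c_t=1/\rho_t$.

Now let $s\in E_i\setminus T$. By Step 3, the path in $T$ from $a_s$ to $b_s$ uses only edges of $T_1\cup\dots\cup T_i$. It uses at least one edge of $T_i$, since $w_s\ne0$. So $a_s$ and $b_s$ lie in different children $A$ and $B$ of one cell of $\mathcal P_i$. Summing index differences along the path and using (6),

$$v_B-v_A=\sum_{t\in T_i}N_{ts}\,\rho_tw_t=w_s/c_s.$$

This is Assumption 3. ∎

## C Proof of the Results for Arbitrary Estimands

### C.1 Observationally Equivalent Populations

**Lemma 4.** *Suppose the shares and the vectors $\delta_s$ satisfy*

$$\sum_s\pi_s\,p_s(j\mid z)\,\delta_{sj}=0\quad\text{for all }j,z.\tag{7}$$

*For any $\epsilon>0$, there are two populations with these shares and the same distribution of $(y,d,Z)$, such that for every individual of type $s$ and all $j,l$, the payoff $y^j-y^l$ is within $\epsilon$ of $\delta_{sj}-\delta_{sl}$ in the first and within $\epsilon$ of $-(\delta_{sj}-\delta_{sl})$ in the second.*

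*Proof.* Let $F(u)=1/(1+e^{-u/\sigma})$. For $|\delta|\le\sigma/2$, put $G_\delta=F-\delta F'$. Since $|F''|\le F'/\sigma$, this is a strictly increasing distribution function. Using $F'=F(1-F)/\sigma$,

$$\operatorname{logit}G_\delta(u)=\frac u\sigma+\log\Big(1-\frac\delta\sigma(1-F(u))\Big)-\log\Big(1+\frac\delta\sigma F(u)\Big).$$

We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. The right side is therefore within $\delta^2/\sigma^2$ of $(u-\delta)/\sigma$. It follows that

$$|G_\delta^{-1}(U)-F^{-1}(U)-\delta|\le\delta^2/\sigma\quad\text{for all }U\in(0,1).$$

Let $U$ be uniform and independent of the type. Set $y^j=G^{-1}_{\delta_{sj}}(U)$ in the first population and $y^j=G^{-1}_{-\delta_{sj}}(U)$ in the second. For large $\sigma$ the payoffs are as required. By (7), both populations have

$$P(y\le u,\,d=j\mid Z=z)=\sum_s\pi_sp_s(j\mid z)\,[F(u)\mp\delta_{sj}F'(u)]=P(d=j\mid Z=z)\,F(u).$$

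The same distribution arises if $y^j=F^{-1}(U)$ for all $j$. ∎

### C.2 Proof of Proposition 3

(a) Choose valid field-specific contrasts for each split. All shares are positive, so $\bar x^S\ne0$. By (1),

$$\bar x^S_j=\sum_z\lambda^j_z\,P(d=j\mid Z=z),\qquad R^S=\sum_j\sum_z\lambda^j_z\,E[yd_j\mid Z=z].$$

Both are observed, as is the factor that normalizes $\bar x^S\cdot1_S$ to one. The quantity $\sum_S\mu_SR^S$ from Lemma 2 is therefore a function of the observed distribution.

(b) Take $u$ from Lemma 1, and put $\delta_s=u_s/\pi_s$. Orthogonality to all field-specific contrasts means that, for each $j$, the sum in (7) does not depend on $z$.

Add a suitable constant to all entries of $\delta_s$ for the always takers of field $j$. This makes the sum for field $j$ zero. It changes neither the sums for other fields nor any payoff. Now (7) holds and every $\delta_s$ favors $S$. Apply Lemma 4 with $\epsilon$ small.

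(c) Take the shares and $\delta$ from Lemma 3, with $H/2$ in place of $H$. Adjust the always takers as in (b), and apply Lemma 4 with $\epsilon=H/2$. An estimand takes the same value in the two populations. For $j\in S$ and $l\notin S$, its error is therefore at least $\kappa$ in one of them, and $\kappa/H$ is arbitrary. ∎

## D Proofs of the Corollaries

### D.1 Three Fields

A contrast is valid for $S$ if and only if its negative is valid for the complement. It is therefore enough to consider $S=\{k\}$. Let $a$ and $b$ be the other two fields. The two types in row $k$ of Table 1 have $d^a=a$, $d^b=b$ and $d^k\in\{a,b\}$.

The type with $d^k=a$ has $x_s(\lambda)=\lambda_b(e_b-e_a)$, so validity requires $\lambda_b=0$. The type with $d^k=b$ likewise requires $\lambda_a=0$. If both are in $M$, no contrast is valid.

Suppose instead that the type with $d^k=b$ is absent, and take $\lambda=e_k-e_a$. The response is $e_{d^k}-e_{d^a}$. There are three cases.

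- If $d^k=k$, the response flows into $\{k\}$.
- If $d^k=a$, monotonicity gives $d^a=a$, and the response is zero.
- If $d^k=b$, monotonicity gives $d^b=b$ and $d^a\ne k$. The case $d^a=a$ is the absent type. So $d^a=b$, and the response is zero.

Some response is non-zero because $M$ is relevant. Hence $\lambda$ is valid. ∎

### D.2 Any Number of Fields

(a) The complier of instrument $k$ alone has response $\lambda_k(e_k-e_0)$. If $0\notin S$, a valid contrast must therefore have $\lambda_k\ge0$ for $k\in S$, and $\lambda_k=0$ for all other $k\ge1$.

For $S=\{k\}$, the only candidates are positive multiples of $e_k-e_0$. These are valid if and only if $e_{d^k}-e_{d^0}$ flows into $\{k\}$ for every type. This is condition (i).

Given (i), a type with $d^0=a$ has response

$$x_s(\lambda)=\sum_{k\ge1:\ d^k=k\ne a}\lambda_k(e_k-e_a).$$

Suppose $S$ is the vertex set of a directed cycle. Then $0\notin S$, since no arrow enters field 0. For each arrow $a\to k$ on the cycle, the corresponding type has $0\le x_{sa}(\lambda)\le-\lambda_k$ under any valid contrast. So $\lambda=0$, and $S$ has no valid contrast.

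Suppose there is no cycle. Any split $S$ with $0\notin S$ contains a field $k$ that receives no arrow from $S$, and $e_k-e_0$ is valid for $S$. The remaining splits are complements of these.

(b) Suppose the field-specific contrasts $(\lambda^0,\dots,\lambda^J)$ are valid for $S$, with responses $x_s$. The entries of $x_s$ sum to zero, so the response of a two-field type is determined by its entry for either of its two fields.

If the type has $d^0=0$, then $x_s=x_s(\lambda^0)$. Applied to the complier of instrument $k$ alone, this gives $\lambda^k_k=\lambda^0_k$. If the type switches only at $Z=k$, and then into field $k$, we have $x_{sk}=\lambda^k_k=\lambda_k^0$. So again $x_s=x_s(\lambda^0)$.

Since $M$ is closed, the ordinary contrast $\lambda^0$ is valid for $S$. If (i) or (ii) fails, part (a) therefore shows that some split has no valid field-specific contrasts. Proposition 3(c) applies. ∎

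### D.3 The Size of the Bias

Under (i) and the rank condition, $\alpha^k_k>0$ for every $k\geq1$. Let $Q=(q_{ka})_{k,a\ge1}$, with zeros on the diagonal. This matrix is non-negative, and its row sums are at most one. The first-stage matrix is $\operatorname{diag}(\alpha^k_k)(I-Q)$, so $I-Q$ is invertible. By the Perron–Frobenius theorem, $Q$ has spectral radius below one. Hence $(I-Q)^{-1}\ge0$, and (5) has a unique solution.

Let $b_k=\beta_k-(\tau_k-\tau_0)$. Equation (2) with $\lambda=e_k-e_0$ gives

$$b_k=\sum_{a\ne k}q_{ka}b_a+\xi_k,\qquad b_0=0.$$

Here $\xi_k$ is the average of $m_{sk}-m_{sd^0}-(\tau_k-\tau_{d^0})$ over those drawn into field $k$, so $|\xi_k|\le H$. It follows that $|b_k|\le\ell_kH$.

For the lower bound, take $0<H'<H$. For a type $s$ with $d^0=a$, set

$$\delta_{sj}=H'\big(\ell_j-\ell_a-1[j\ne a]\big).$$

We check (7). If $z\ne j$ or $z=0$, only types with $d^0=j$ choose $j$, and they have $\delta_{sj}=0$. If $z=j\ge1$, the sum in (7) is

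$$H'\alpha_j^j\sum_{a\ne j}q_{ja}(\ell_j-\ell_a-1),$$

which is zero by (5).

Any two entries of $\delta_s-H'\ell$ differ by at most $H'$. Lemma 4 with $\epsilon=H-H'$ therefore gives two populations with the same observed distribution that are $H$-close to $H'\ell$ and to $-H'\ell$, respectively. Any estimand of $\tau_k-\tau_0$ has an error of at least $H'\ell_k$ in one of them. Letting $H'$ increase to $H$ completes the proof. ∎
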